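# Comparing the Information Flow between Two Nodes of a Bayesian Network: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let X and Y be single nodes of an arbitrary DAG, and let C and D be two evidence sets. We determine exactly when I(X;Y|C) ≤ I(X;Y|D) holds for every distribution on the DAG with finite domains. The criterion is graphical and can be checked in linear time. When it fails, the inequality fails by every constant factor, even for strictly positive, faithful distributions with 128 values per node. It follows that opening strictly more paths between two d-connected nodes never guarantees more information. We also show that linear inequalities among many such quantities already contain all balanced information inequalities.

**Keywords**

Bayesian networks, conditional mutual information, d-separation, cut-set, monotone DAG faithfulness, information inequalities

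## 1 Introduction

The graph of a Bayesian network tells us, through d-separation, which conditional mutual informations must vanish. The learning algorithm TPDA of Cheng *et al.* [2002] asks more of it. TPDA measures the information flowing between two nodes under several evidence sets, and it steers its search by comparing the measurements. Three things stand in the way of justifying such comparisons.

- *The natural rule is false.* TPDA assumes that more open paths carry more information. Chickering and Meek [2006] showed that this assumption is compatible with faithfulness only on a very restricted class of graphs.
- *The known replacements are special.* Graphical ordering rules have been proved for Gaussian models, chiefly singly connected ones [Chaudhuri and Richardson, 2003; Chaudhuri, 2014].
- *Local reasoning is incomplete.* The chain rule sometimes gives the effect of observing one more node. Section 4.3 exhibits a valid comparison that no sequence of one-node changes can establish.

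This paper finds all comparisons between two evidence sets that a graph guarantees. Suppose X and Y are d-connected given C. We prove that replacing C by D can lower their mutual information if and only if the graph contains one of three configurations, which we call a *switch*, a *leak* and a *mask*. The theorem allows any DAG and any two evidence sets, and the remaining nodes may be hidden. It does for comparisons what the soundness and completeness of d-separation do for independence.

Section 2 fixes the terminology. Section 3 presents a simple special case, the comparison of two cut-sets for testing an arc. Section 4 gives the general criterion. Section 5 discusses its consequences and limits, Section 6 reviews related work, and Section 7 lists open problems. The proofs are in the appendices.

Our results concern exact information values and single-node endpoints. They do not give a new structure learning algorithm, and we do not claim completeness for networks restricted to binary variables.

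## 2 Information Flow in Bayesian Networks

A *distribution on* a DAG G is one with finite domains that factorizes according to G. Fix two distinct nodes X and Y, the *endpoints*. For a set E of other nodes, the *flow* given E is

$$F(E)=I(X;Y\mid E).$$

### 2.1 Walks and Evidence

**Definition 1: *Walk, open, direct, route*.** A *walk* is a sequence of nodes in which consecutive nodes are adjacent. It may repeat nodes and arcs. An interior occurrence of a node is a *collider* if both of its arcs point into it, and a *non-collider* otherwise. A walk is *E-open* if its colliders are in E and its non-colliders are outside E. It is *direct* if neither endpoint X, Y occurs in its interior. A *route* is a direct walk between X and Y. ∎

For disjoint sets A, B and E, the sets A and B are d-connected given E exactly when an E-open walk joins them [Shachter, 1998; Koster, 2002]. Otherwise we write A ⊥ B | E, and then I(A;B|E) = 0 [Geiger *et al.*, 1990].

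We write An(E) for E together with its ancestors. We will often use the following observation. A walk that leaves a node by an outgoing arc follows a directed path until it reaches a collider or an end. Hence every node of an E-open walk is an ancestor of E or of one of the walk's ends.

**Definition 2: *Dominance*.** We write C ≼ D if F(C) ≤ F(D) for every distribution on G. ∎

| Term | Meaning |
|---|---|
| S = C∖D | Nodes observed only under C |
| T = D∖C | Nodes observed only under D |
| Δ = S ∪ T | Nodes whose status changes |
| $A_C$, $A_D$ | An(C ∪ {X,Y}) and An(D ∪ {X,Y}) |
| C₀ | $C\cap A_D$ |
| D₀ | $D\cap A_C$ |

Table 1: Terms used

### 2.2 Input, Output and Assumptions

The input is G, the endpoints, and two evidence sets C and D that contain neither endpoint. The output says whether C ≼ D. We place no restriction on G, and C and D need not be nested.

A distribution is *faithful* if its only conditional independences are the d-separations of G. For fixed domain sizes of at least two, almost every choice of probability tables is faithful [Meek, 1995].

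## 3 Simple Comparison (given an arc)

Suppose G contains the arc X→Y. A *cut-set* is a set that d-separates X and Y once this arc is removed. A learner detects the arc by measuring the flow that remains given a cut-set, so it should prefer cut-sets that leave more flow.

**Theorem 1:** Let C and D be cut-sets for the arc X→Y that contain no descendant of Y. Then C ≼ D if and only if

$$T\perp X\mid C_0\qquad\text{and}\qquad S\perp Y\mid D_0\cup\{X\}.$$

For example, add the path X←U→W→Y to the arc. Both {U} and {W} are minimum cut-sets. Theorem 1 gives {U} ≼ {W} but not the reverse. By Theorem 2 below, the ratio of the two flows can be arbitrarily large. So choosing a cut-set by size alone can hide a strong arc.

## 4 General Comparison: *CompareFlow*

### 4.1 Three Obstructions

**Definition 3: *Switch, leak, mask*.**

1. A *switch* is a route that is C-open or D-open and contains a node of Δ.
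2. A *leak* is a C₀-open walk that starts in T and visits both X and Y.
3. A *mask* is a direct D₀-open walk that starts in S and ends by pointing into an endpoint, where some C-open route also points into that endpoint. ∎

Each describes a way for the flow to fall when C is replaced by D.

- A switch either closes a route that was carrying information, or opens a route that can cancel an existing one.
- A leak lets the new evidence reveal the very information that X and Y shared.
- A mask feeds an endpoint with noise that the old evidence could remove and the new evidence cannot.

### 4.2 The Criterion

**Theorem 2:** For any DAG, any two nodes X and Y, and any evidence sets C and D, the following are equivalent.

(a) C ≼ D.

(b) There is a finite λ ≥ 1 such that F(C) ≤ λF(D) for every strictly positive, faithful distribution on G with 128 values per node.

(c) Either X ⊥ Y | C, or there is no switch, no leak and no mask.

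Condition (c) can be decided in time linear in the number of nodes and arcs.

```
subroutine CompareFlow(G, X, Y, C, D): boolean
   % Returns true iff F(C) ≤ F(D) for every distribution on G
1. If there is no C-open route, return true.
2. Compute C0 and D0.
3. If there is a switch, a leak or a mask, return false.
4. Return true.
```

Figure 1: The *CompareFlow* subroutine

### 4.3 Example

Consider the graph with arcs

$$R\to X,\quad R\to Y,\quad t\to X,\quad t\to s,\quad X\to s,$$

and let C = {s} and D = {t}. Here C₀ = ∅ and D₀ = {t}. The only route is X←R→Y, so there is no switch. No ∅-open walk from t reaches Y, so there is no leak. The walk s←t→X is blocked by D₀, so there is no mask. Hence I(X;Y|s) ≤ I(X;Y|t) for all distributions on this graph.

This cannot be proved by changing one evidence node at a time. We do not have {s} ≼ ∅, because s←t→X is then a mask. We do not have {s} ≼ {s,t}, because t→s←X←R→Y is then a leak. Observing R stops the flow altogether. The proof of Theorem 2 gets around this by temporarily enlarging the endpoints to sets.

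## 5 Discussion

### 5.1 Monotone DAG Faithfulness

Let Open(E) be the set of simple paths between X and Y that are open given E in the usual sense of d-separation. The monotone DAG faithfulness assumption of Cheng *et al.* requires F(C) ≤ F(D) whenever Open(C) ⊆ Open(D). No strict instance of this rule follows from the graph, except the trivial one in which Open(C) is empty.

**Theorem 3:** Suppose Open(C) is nonempty and Open(D) contains a path outside Open(C). For every λ ≥ 1, the inequality F(C) > λF(D) holds on a nonempty open set of probability tables with 128 values per node. If larger domains are allowed, then for any γ > 0 it also holds for a distribution in which every d-connected triple has conditional mutual information at least γ.

Cheng *et al.* conjectured that violations of their assumption occur only near violations of faithfulness. The last statement shows that this is false when domains are unrestricted and nearness is measured by a mutual information threshold.

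### 5.2 More Than Two Flows

One might hope to decide all linear inequalities among flows in a similar way. That would settle a much harder problem. Call real coefficients $(a_E)_{E\subseteq\{1,\dots,n\}}$ *balanced* if $\sum_E a_E=0$ and $\sum_{E\ni i}a_E=0$ for each i.

**Theorem 4:** Let G have the arcs Z₁→X, …, Zₙ→X and X→Y, and let $(a_E)$ be balanced. Then $\sum_E a_E\,I(X;Y\mid Z_E)\ge0$ holds for all distributions on G if and only if $\sum_E a_E\,H(W_E)\ge0$ holds for all finite random variables W₁, …, Wₙ.

For n = 4 these inequalities already include the non-Shannon inequality of Zhang and Yeung [1998] and the infinite family of Matúš [2007].

### 5.3 Sets as Endpoints

The restriction to single nodes is needed. Take the arcs X₁→Y₁ and X₂→t←Y₂, with endpoints {X₁,X₂} and {Y₁,Y₂}. Observing t opens a new route, yet it never lowers the flow, because the two components are independent.

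## 6 Related Work

### 6.1 Ordering Dependences

Chickering and Meek [2006] study graphs on which one distribution can satisfy both faithfulness and all the requirements of monotone DAG faithfulness. We instead fix one comparison and ask whether all distributions satisfy it.

The closest work is that of Chaudhuri and Richardson [2003], who order squared partial correlations in singly connected Gaussian DAGs. Chaudhuri [2014] gives further Gaussian rules and proves their completeness on trees. Theorem 2 treats all discrete distributions and all DAGs.

Conditions resembling those of Theorem 1, with C and D in place of C₀ and D₀, are known to be sufficient for ordering adjustment sets by asymptotic variance [Henckel *et al.*, 2022; Rotnitzky and Smucler, 2020]. Runge [2021] treats that problem with information measures.

### 6.2 Other Results and Techniques

Kenig [2021] bounds the information in a d-separated triple by the errors in the local Markov conditions. Polyanskiy and Wu [2017] bound information flow in terms of the noise in individual tables. Drton *et al.* [2024] study the consequences of one extra independence in a Gaussian DAG model.

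Several ingredients of our proofs are classical. Concentrating a distribution on one connecting path is the standard way to prove that d-separation is complete [Geiger *et al.*, 1990; Meek, 1995]. Cancellation between two paths appears in the example of Cheng *et al.* The mask construction is a one-time pad. The removal step in Proposition 2.1 follows the argument that public discussion cannot increase conditional mutual information [Maurer, 1993; Ahlswede and Csiszár, 1993].

## 7 Future Work and Conclusion

### 7.1 Future Work

1. Find the criterion when the endpoints are sets, or when the two flows have different endpoints.
2. Decide whether the same criterion is complete for binary variables.
3. Determine which rankings of three or more evidence sets a given graph allows.

### 7.2 Conclusion

For two nodes of a discrete network, a comparison between evidence sets either holds for all distributions or fails by every constant factor. A linear-time test tells which. Apart from the case of zero flow, a comparison is guaranteed only between evidence sets that open the same routes.

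## Appendix A: Proofs

In Theorem 2, (a) trivially implies (b). Section A.1 proves that (c) implies (a), and Section A.2 that (b) implies (c). Throughout, put

$$K=C\cap D,\qquad M=C_0\cup D_0,$$

$$S_1=C_0\setminus D,\quad S_0=S\setminus S_1,\qquad T_1=D_0\setminus C,\quad T_0=T\setminus T_1.$$

Thus C₀ = K ∪ S₁, D₀ = K ∪ T₁, and $M\subseteq A_C\cap A_D$.

A walk is *C-admissible* if its non-colliders are outside C and its colliders are in C ∪ D₀. It is *D-admissible* if its non-colliders are outside D and its colliders are in D ∪ C₀. A *common route* is a K-open route that avoids Δ. It is E-open whenever K ⊆ E ⊆ C ∪ D.

**Lemma 2.1** If there is no switch, every C-admissible or D-admissible route is a common route.

**Proof:** It suffices to show that such a route avoids Δ, and by symmetry we treat C. Among the C-admissible routes that meet Δ, take one with the fewest collider occurrences outside C. It has such a collider z, since otherwise it is a switch.

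As z ∈ T₁, there is a directed path from z to C ∪ {X,Y}. Stop it at its first node in that set. If it ends in C, insert at z a trip down this path and back. If it ends at an endpoint, use it to replace the part of the route between z and that endpoint. The result is a C-admissible route that contains z ∈ Δ and has fewer colliders outside C, a contradiction. ∎

### A.1 Soundness of *CompareFlow*

If X ⊥ Y | C then F(C) = 0. So assume that there is a C-open route, and no switch, leak or mask. In particular, a common route exists. We show that F(C) ≤ F(M) ≤ F(D).

The chain rule gives

$$I(A;B\mid E,z)-I(A;B\mid E)=I(z;B\mid E,A)-I(z;B\mid E),$$

and the same with A and B exchanged. Hence we have two rules:

- **Add.** If z ⊥ A | E or z ⊥ B | E, then I(A;B|E) ≤ I(A;B|E,z).
- **Drop.** If z ⊥ B | E∪A or z ⊥ A | E∪B, then I(A;B|E,z) ≤ I(A;B|E).

**Lemma 2.2** Let Z = T₁ and read "admissible" as C-admissible, or let Z ⊆ S₁ and read it as D-admissible. There is a partition $Z=Z_X\cup Z_Y$ with the following property. Put $X^+=\{X\}\cup Z_X$ and $Y^+=\{Y\}\cup Z_Y$. Then every admissible walk between X⁺ and Y⁺ with no interior node in X⁺ ∪ Y⁺ is a common route.

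**Proof:** Let $Z_X$ consist of the nodes of Z joined to X by a direct admissible walk. Take a walk as in the statement, oriented from X⁺. If it starts in $Z_X$, prefix a direct admissible walk from X. The result is admissible, because a node of Z is allowed both as a collider and as a non-collider.

This walk cannot end in $Z_Y$, by the definition of $Z_X$. So it is a route, and it avoids Δ by Lemma 2.1. Hence nothing was prefixed. ∎

The property in Lemma 2.2 is symmetric in the two sides, and we use nothing else about the partition.

**Lemma 2.3** If an endpoint has a descendant in C₀ ∪ D, then it has a descendant in C₀, and no C₀-open walk joins T to that endpoint.

**Proof:** Say the endpoint is X. Follow a directed path from X toward C₀ ∪ D, and stop at its first node z in C ∪ D. The path lies in $A_D$, so z ∈ C₀ ∪ T. If z ∈ T, the reversed path followed by a common route is a leak. So z ∈ C₀.

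A C₀-open walk from T to X could now be continued down to z, back to X, and along a common route. That would again be a leak. ∎

**Proposition 2.1** F(C) ≤ F(M).

**Proof:** Apply Lemma 2.2 with Z = T₁. We prove

$$F(C)\le I(X^+;Y^+\mid C)\le I(X^+;Y^+\mid C_0)=F(M).$$

The first inequality is monotonicity of mutual information.

*The second inequality.* Remove the nodes of S₀ in reverse topological order. Let s be the current node, and let E consist of C₀ and the nodes of S₀ that precede s. Suppose Drop does not apply. Then there are

- an (E ∪ X⁺)-open walk ω₁ from s to Y⁺, and
- an (E ∪ Y⁺)-open walk ω₂ from s to X⁺.

Shorten each so that neither s nor its target set occurs in its interior.

The set S₀ is disjoint from $A_D$, which contains C₀ ∪ X⁺ ∪ Y⁺. Therefore s is not an ancestor of E ∪ X⁺ ∪ Y⁺, and both walks point into s. For the same reason, the nodes of S₀ already removed occur on neither walk. So all non-colliders of both walks are outside C.

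Follow each walk to its first node in X⁺ ∪ Y⁺. If these two nodes were on opposite sides, the two segments would join at the collider s into a C-admissible walk that contradicts Lemma 2.2. So they are on the same side, say X⁺.

By Lemma 2.2, the part of ω₁ that starts at its last node in X⁺ is a common route. Hence X occurs in the interior of ω₁. Every such occurrence is a collider, so this common route points into X.

Now take ω₁ up to its first visit to X, and keep the part from its last node in S. This walk is direct and points into X. Its colliders are in D₀. Its non-colliders are outside E ∪ X⁺ ∪ Y⁺, which contains D₀. It is a mask, a contradiction.

*The equality.* A C₀-open walk from $Z_X$ to Y⁺ lies in $A_D$, so it is C-admissible. By Lemma 2.2 it contains a route, and so it is a leak. Hence $Z_X\perp Y^+\mid C_0$. Likewise $Z_Y\perp X^+\mid C_0$. The chain rule gives

$$I(X^+;Y^+\mid C_0)=I(X;Y^+\mid C_0,Z_X)=I(X;Y\mid C_0,Z_X,Z_Y)=F(M).\qquad∎$$

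**Proposition 2.2** F(M) ≤ F(D).

**Proof:** Let $S^*$ consist of the nodes of S₁ joined to an endpoint by a direct M-open walk, and let $N=D_0\cup S^*$. We prove

$$F(M)=F(N)\le F(D\cup S^*)\le F(D).$$

*The equality.* We have

$$S_1\setminus S^*\ \perp\ \{X,Y\}\mid N. \tag{A.1}$$

Otherwise, cut an N-open walk between these sets at its first endpoint, and then at its last node in $S_1\setminus S^*$. What remains is direct and M-open, contrary to the definition of $S^*$. The equality follows from (A.1).

*The first inequality.* Add the nodes of T₀ in topological order. Let t be the current node, and let E consist of N and the nodes of T₀ that precede t. Suppose Add does not apply. Then there are E-open walks from t to X and from t to Y. Shorten each so that neither t nor its target occurs in its interior.

The set T₀ is disjoint from $A_C$, which contains N ∪ {X,Y}. So both walks point into t, and neither contains a later node of T₀. Both are therefore D-admissible. If both were direct, they would join into a D-admissible route through t, contrary to Lemma 2.1. So one of them visits both endpoints.

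That walk ends with a route, which avoids Δ by Lemma 2.1. Keep the part of the walk from its last node in T. It still visits both endpoints. Its colliders are in $K\cup S^*$, and it is N-open. By (A.1) it contains no node of $S_1\setminus S^*$. It is therefore C₀-open, so it is a leak, a contradiction.

*The second inequality.* Apply Lemma 2.2 with $Z=S^*$. The chain rule gives $F(D\cup S^*)\le I(X^+;Y^+\mid D)$. The right side equals F(D) provided that

$$Z_X\perp Y^+\mid D\cup\{X\}\qquad\text{and}\qquad Z_Y\perp X^+\mid D\cup\{Y\}.$$

By symmetry we prove the first statement. Suppose ω is a (D ∪ {X})-open walk from $s\in Z_X$ to Y⁺, stopped at its first node in Y⁺. By Lemma 2.2, its part from its last node in X⁺ is a common route. Every occurrence of X on ω is a collider, so this route points into X.

Since $s\in S^*$, a direct M-open walk joins s to an endpoint. It lies in $A_C$, so it is D-admissible, and by Lemma 2.2 it ends at X. Its part from its last node in S is D₀-open. Since there is no mask, this walk does not point into X. Following it backward from X, we therefore descend to a collider or to s, and both are in M. By Lemma 2.3, no C₀-open walk joins T to X.

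Finally, take ω up to its first visit to X, and keep the part from its last node z in Δ. This walk is direct, points into X, and is both C₀-open and D₀-open. If z ∈ S it is a mask. If z ∈ T it contradicts the preceding paragraph. ∎

### A.2 Completeness of *CompareFlow*

Assume (c) fails, so that there is a C-open route and at least one obstruction. For each λ we construct a distribution with F(C) > λF(D). In each construction the value of a node is a tuple of bits, and unused nodes are constant.

*The parity network of a walk.* A walk with m colliders is cut by them into m+1 pieces. Each piece has exactly one occurrence with no incoming arc of the walk. Give that occurrence a fresh fair bit. Give every other occurrence the sum modulo 2 of the bits at the occurrences that point to it along the walk. Each node of G holds the bits of all its occurrences.

Each bit is fresh or is computed from bits held by parents, so this is a distribution on G. It has two properties.

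- **(P1)** The sum of the two end bits equals the sum of the collider bits.
- **(P2)** The collider bits, together with either end bit, are independent and fair.

For (P2), note that these m+1 bits determine the m+1 fresh bits.

**Proposition 2.3** If a C-open route meets Δ, some distribution has F(C) = 1 bit and F(D) = 0.

**Proof:** Use the parity network of the route. The set C holds exactly the collider bits, so F(C) = 1 by (P1) and (P2).

Now view the occurrences as the nodes of a path-shaped network. The route has a collider in S or a non-collider in T. In either case the occurrences held by D d-separate the two ends, so F(D) = 0. ∎

**Proposition 2.4** If there is a common route π and a D-open route ρ that meets Δ, then for every λ some distribution has F(C) > λF(D).

**Proof:** Let H be the DAG formed by X, Y and separate copies of all interior occurrences of π and ρ. Its skeleton is a cycle. A distribution on H gives one on G by collecting the copies of each node into a tuple. In H, the path π is open under both evidence sets, and ρ is open only under D.

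Give the nodes of H the values ±1, with

$$P(v\mid\text{parents})=\tfrac12\Big(1+v\sum_{u\to v}\beta_{uv}\,u\Big).$$

For a value e of either evidence set, define

$$\ell_e(\beta)=\tfrac14\sum_{x,y}xy\,\ln P(x,y,e).$$

This function is analytic near β = 0, and it vanishes when X and Y are independent given e. Write $\beta^\pi$ and $\beta^\rho$ for the products of the coefficients along the two paths.

Setting one coefficient to zero on each open path makes X and Y d-separated. Hence, under C, every monomial in the Taylor series of $\ell_e$ is divisible by $\beta^\pi$. Under D, every monomial is divisible by $\beta^\pi$ or by $\beta^\rho$.

We compute the coefficient of $\beta^\pi$ by setting the coefficients on ρ to zero. Let z₁, …, zₘ be the values of the colliders of π, and put z₀ = x and zₘ₊₁ = y. For 0 ≤ i ≤ m, let wᵢ be zᵢzᵢ₊₁ times the product of the coefficients on the i-th piece.

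Expand the product of the tables and sum out the non-colliders. A surviving term uses whole pieces only. It uses no two consecutive pieces, because each table contributes at most one arc. So P(x,y,e) is a constant multiple of $Q_m$, where

$$Q_j=Q_{j-1}+w_jQ_{j-2},\qquad Q_{-1}=Q_{-2}=1.$$

For j ≥ 1, the coefficient of the first power of $w_j$ in $\ln Q_j$ is

$$\frac{Q_{j-2}}{Q_{j-1}}=1-w_{j-1}\frac{\partial\ln Q_{j-1}}{\partial w_{j-1}}.$$

By induction, the coefficient of w₀⋯wₘ in $\ln Q_m$ is (−1)ᵐ. Since $w_0\cdots w_m=xy\,\beta^\pi$, the coefficient of $\beta^\pi$ in $\ell_e$ is (−1)ᵐ, whatever e is. The same argument applies to ρ under D. If ρ has m′ colliders, then as β → 0, for all values c of C and d of D,

$$\ell_c=(-1)^m\beta^\pi(1+o(1)),$$

$$\ell_d=(-1)^m\beta^\pi(1+o(1))+(-1)^{m'}\beta^\rho(1+o(1)).$$

Give the coefficients on each path equal magnitudes, and choose them so that $(-1)^m\beta^\pi=\varepsilon$ and $(-1)^{m'}\beta^\rho=-\varepsilon$. As ε → 0 we get $\ell_c=\varepsilon(1+o(1))$ and $\ell_d=o(\varepsilon)$.

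A 2×2 table proportional to exp(ax + by + ℓxy) has mutual information ℓ²(1+o(1))/2 nats as a, b, ℓ → 0. Hence F(C) = ε²(1+o(1))/2 nats, while F(D) = o(ε²). ∎

Propositions 2.3 and 2.4 cover every switch, because if the first does not apply then the C-open route is common. From now on we assume there is no switch, so Lemma 2.1 applies.

*Forwarding.* Let E be C or D. For each node of $A_E$ outside E ∪ {X,Y}, fix a child in $A_E$. Following these choices from a node gives its *E-tail*, a directed path that stops on reaching E ∪ {X,Y}. To *forward* some collider bits along their E-tails, give each node on these tails one extra bit: the sum of the forwarded bits whose tails contain that node. The node can compute this sum from its own bits and those of its parents.

**Proposition 2.5** If there is a leak and no switch, some distribution has F(C) = 1 bit and F(D) = 0.

**Proof:** Stop the leak as soon as it has visited both endpoints, and say that it ends at Y. It lies in $A_D$, so its non-colliders are outside C. By Lemma 2.1, its part from the last occurrence of X is a common route π. Keep the part of the leak from its last node t in T, and call it ω. The non-colliders of ω are outside C ∪ D, and its colliders are in K ∪ S₁.

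The D-tail of a collider s ∈ S₁ cannot end at Y. If it did, the segment of ω from s to the next occurrence of X, together with the tail, would be a D-admissible route through s. So each such tail ends in D or at X.

Take the parity network of ω, and forward the bits of the colliders in S₁ along their D-tails. Let σ be the sum forwarded to X, or 0 if there is none.

We make one change. An occurrence of X on ω is a non-collider, so it has an outgoing arc on ω. Fix one such arc, and let the occurrence at its head add σ to the bit that it receives. The node X holds σ, so this is still a distribution on G.

Since σ is a sum of collider bits, the collider bits and the bit of Y still determine all the fresh bits. Thus (P2) holds for the end Y. Property (P1) becomes

$$Y=(\text{first bit of }\omega)+\sigma+(\text{sum of the collider bits}).$$

Here σ cancels the collider bits whose tails end at X. The first bit is held by t ∈ D, and the sum of the remaining collider bits can be computed from D. So Y is a function of D, and F(D) = 0.

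The nodes of C hold only sums of collider bits, so Y is fair given C. The colliders of π are in K, so Y is determined by X and C. Hence F(C) = 1. ∎

**Proposition 2.6** If there is a mask and no switch, some distribution has F(C) = 1 bit and F(D) = 0.

**Proof:** Say that the mask ω and the common route π both point into X. We may start ω at its last node s in S. It lies in $A_C$, so its non-colliders are outside C ∪ D. Its colliders are in K ∪ T₁.

The C-tail of a collider t ∈ T₁ cannot end at Y. If it did, it would form a C-admissible route through t together with the segment of ω from t to X.

Take independent parity networks for π and ω. Forward the bits of the colliders of ω in T₁ along their C-tails, and let σ be the sum forwarded to X. Let $b_\pi$ and $b_\omega$ be the two end bits at X. No other node reads these bits, so we may let X hold only the single bit

$$X=b_\pi+b_\omega+\sigma.$$

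By (P1), $b_\omega+\sigma$ is the bit of s plus the collider bits of ω that are not forwarded to X. It can therefore be computed from C. So can $b_\pi+Y$, which is the sum of the collider bits of π. Thus X and C determine Y. By (P2) for π, Y is fair given C. Hence F(C) = 1.

The nodes of D hold only sums of collider bits, and σ is such a sum. By (P2) for ω, the bit $b_\omega$ is fair and independent of all collider bits and all bits of π. So X is independent of (Y,D), and F(D) = 0. ∎

*Domain sizes and faithfulness.* Suppose an open walk enters the same interior node twice with the same type of arc end, arrowhead or tail. Then the part in between can be removed, and the walk stays open with the same first and last arcs. So we may assume that each node occurs at most twice in its interior.

Before carrying out the constructions, apply this to the following walks:

- each common route and each mask;
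- the two parts of a switch on either side of one occurrence of a node in Δ;
- the two parts of a leak on either side of the last occurrence of X.

No node then holds more than seven bits, so 128 values suffice.

Pad all domains to 128 values. Flows are continuous functions of the tables, so F(C) > λF(D) holds on a nonempty open set of tables. Strictly positive, faithful tables are dense, so (b) fails. This completes the proof of the equivalences in Theorem 2. ∎

### A.3 Complexity Analysis for *CompareFlow*

The sets C₀ and D₀ come from two ancestor searches. Open walks are found by a graph search whose state records the current node and whether it was entered by an arrowhead.

For a switch, add a flag recording whether Δ has been met, and forbid X and Y in the interior. For a leak, start from all of T and add two flags recording visits to X and Y. For a mask, first find the endpoints into which a C-open route points, and then search from all of S.

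This is a constant number of searches, each with a constant number of states per node. The total time is linear. ∎

### A.4 Proof of Theorem 1

The only C-open or D-open route is the arc X→Y, so there is no switch.

A C₀-open walk from T to X can be extended by the arc into a leak, and every leak contains such a walk. So there is no leak exactly when T ⊥ X | C₀.

A mask must point into Y, and it shows that S is d-connected to Y given D₀ ∪ {X}. Conversely, take a (D₀ ∪ {X})-open walk from S to Y, stopped at its first visit to Y. It lies in $A_C$, so its non-colliders are outside D. If it visited X, it would end with a D-open route that points into X, and there is none. So it is direct. It points into Y, because Y has no descendant in C ∪ D ∪ {X}. Hence it is a mask. Now apply Theorem 2. ∎

### A.5 Proof of Theorem 4

The Zᵢ are independent, and $Z_E\perp Y\mid X$. Therefore

$$I(X;Y\mid Z_E)=I(X;Y)-\sum_{i\in E}H(Z_i)+H(Z_E\mid Y).$$

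Balanced coefficients remove the first two terms, leaving

$$\sum_E a_E\,I(X;Y\mid Z_E)=\sum_E a_E\,H(Z_E\mid Y).$$

If the entropy inequality is valid, apply it for each value of Y and average.

Conversely, let W be any random vector with values in $\mathbb Z_q^n$. Take Z uniform on $\mathbb Z_q^n$ and independent of W, and put X = Y = Z − W. This is a distribution on G. Since Y is independent of W, we have $H(Z_E\mid Y)=H(W_E)$ for every E. So the inequality for flows implies the inequality for W. ∎

## Appendix B: Monotone DAG Faithfulness

**Proposition 3.1** If C ≼ D and Open(C) is nonempty, then Open(D) ⊆ Open(C).

**Proof:** By Theorem 2 there is no switch, leak or mask, so Lemmas 2.1 and 2.3 apply. Let p ∈ Open(D). From each collider of p, follow a directed path toward D until its first node in C ∪ D ∪ {X,Y}, which may be the collider itself. Insert the trip down and back into p, and call the resulting walk ω.

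The non-colliders of ω are outside D, and its colliders are in D ∪ C₀ ∪ {X,Y}. An endpoint occurs in the interior of ω only as a collider, and only if it has a descendant in D.

Cut ω at every occurrence of an endpoint. A piece between different endpoints is a D-admissible route, so it avoids Δ.

Suppose there is a piece from X to X. Then X occurs in the interior of ω. So Lemma 2.3 applies to X, and the route that follows the last occurrence of X points into X. The piece itself ends by pointing into X. If it meets Δ, take its part from its last node z in Δ. This is a mask if z ∈ S, and it contradicts Lemma 2.3 if z ∈ T. Pieces from Y to Y are handled by reversing ω.

So ω avoids Δ, and the non-colliders of p are outside C. Each collider of p is in An(K), or is an ancestor of an endpoint that has a descendant in C₀ by Lemma 2.3. Hence p ∈ Open(C). ∎

**Proof of Theorem 3:** By Proposition 3.1, C ≼ D fails. So (c) of Theorem 2 fails, and Section A.2 gives the required open set of tables. Let P₁ be a distribution from that set.

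Take enough independent copies of a faithful distribution on G that every d-connected triple has conditional mutual information at least γ. Add k independent copies of P₁, and let each node hold the tuple of its values in all the copies.

Conditional mutual information is additive over independent copies. So the lower bound γ is preserved, and F(C) − λF(D) is positive once k is large enough. ∎
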